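# What Fair Sufficient Representation Learning Keeps: An Exchange Rate Between Prediction and Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair sufficient representation learning (FSRL) trains a Gaussian representation by rewarding its distance covariance with a response, with weight $\alpha$, and penalizing its distance covariance with a sensitive attribute, with weight $1-\alpha$. Distance covariance does not satisfy the data processing inequality, so it is not evident what information the result contains. We answer this question for bounded responses and attributes whose conditional laws form a set of dimension $s$. If the representation has dimension at least $2s+1$, every local minimizer obeys an exchange rate: no omitted feature can improve prediction by more than $(1-\alpha)/\alpha$ times what it would disclose, both measured in energy distance. This rate cannot be lowered. For a finite-valued attribute and a larger, explicit dimension, violations are bounded by a power of the excess risk plus the distance from Gaussianity. Under an additional Hölder condition, a suitably tuned randomized neural network estimator is then fair for all downstream predictors, and undominated by any fair representation, up to errors that decay polynomially in the sample size. Whenever a best fair representation exists, the estimator matches it at a polynomial rate for all bounded Lipschitz losses.

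*Keywords: Calibration inequality, comparison of experiments, demographic parity, distance covariance, representation learning.*

## 1 Introduction

A fair representation is usually built before anyone knows which decisions will be based on it. Its users need two assurances. It should not reveal the sensitive attribute, and it should not have lost useful information that could have been kept without revealing that attribute. The second assurance is the main subject of this paper.

Without a fairness requirement, the relevant notion is sufficiency (Li, 1991). For linear reductions, Sheng and Yin (2016) studied its recovery by distance covariance under conditions on the predictors. Huang et al. (2024) proposed maximizing distance covariance over nonlinear representations with a standard Gaussian law, and Chen et al. (2024) developed a related deep method.

Fair representation learning (Zemel et al., 2013; Madras et al., 2018) asks in addition for independence from the attribute. Zhou, Ip and Huang (2025) combined the two requirements in FSRL. They describe its intended behavior by a Venn diagram: information relevant only to the response is retained, and a weight $\alpha$ governs the information shared with the attribute. Their convergence theorem bounds the excess value of the objective. The step from that value to sufficiency rests on a data processing property, which distance covariance lacks even among Gaussian representations (Example 2 below).

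Other work addresses neighboring questions. Sadeghi et al. (2022) solve the trade-off by an eigenvalue problem, for a criterion that uses only linear functions of the representation. Shi et al. (2025) convert an excess distance covariance risk into representation error, assuming identifiability and a local growth condition. He et al. (2021) and Strack and Yang (2024) describe the most informative signals that are exactly independent of a protected variable, when the distribution is known and that variable is observed. These results do not say what minimizing the FSRL objective preserves.

In this paper, we prove three results for bounded responses and attributes. Let $d$ be the dimension of the representation and $s$ the dimension of the set of conditional laws.

1. If $d\ge 2s+1$, every local minimizer over Gaussian representations omits only features whose predictive value is at most $(1-\alpha)/\alpha$ times their disclosure. The response and attribute may be continuous and multivariate, and the encoder need not observe the attribute.
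2. If the attribute takes $M$ values and $d>(M+1)s$, this conclusion is stable, with a polynomial modulus. We assume no uniqueness, smoothness or growth condition at the minimizer.
3. If $d\ge 2M(s+1)$ and the conditional laws are Hölder in a bounded predictor, a randomized FSRL estimator is nearly fair in total variation and nearly undominated among fair representations of every dimension, at a polynomial rate.

The proofs start by linearizing a quadratic functional of a coupling into a transport problem. This step is familiar from the Gromov–Wasserstein problem (Dumont et al., 2025). For that problem with squared Euclidean distances, Huang, Sun and Yang (2026) show that a drop in dimension forces optimal couplings from a density to be maps. With a fairness penalty the quadratic form is indefinite, and minimizers do discard information. Our main step is a second variation in which two populations pass through each other without changing the law of the representation. It identifies which information can be discarded.

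Section 2 defines the guarantees. Section 3 gives the population result and the estimator, and Section 4 the quantitative results. Section 5 contains examples and Section 6 a discussion. The theorems are proved in the Appendix.

## 2 Method

Let $(X,Y,A)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$ denote the predictor, response and sensitive attribute. A *representation* is a random element $R=R(X,U)$ of a standard Borel space, where $U$ is independent noise. We call $S$ an *additional feature* if $(R,S)$ is a representation. A *post-processing* of $R$ is a function of $R$ and fresh noise. We write $\gamma_d$ for a standard Gaussian vector and call $R$ Gaussian if it has the law of $\gamma_d$.

### 2.1 Fairness

A representation is *fair* if it is independent of $A$. For finite-valued $A$, put
$$\Delta DP(R)=\max_{a,a'}d_{TV}(P_{R|A=a},P_{R|A=a'}).$$
This bounds the demographic parity gap of every predictor based on $R$.

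### 2.2 Sufficiency

A representation is *sufficient* if $P_{Y|R}=P_{Y|X}$ almost surely. We compare laws by the energy distance
$$\mathbb D[P,Q]=2\mathbb E|Z_1-Z_2|-\mathbb E|Z_1-Z_1'|-\mathbb E|Z_2-Z_2'|,$$
where $Z_1,Z_1'\sim P$ and $Z_2,Z_2'\sim Q$ are independent. We use the same symbol with random vectors in place of their laws.

### 2.3 Balancing sufficiency and fairness

An additional feature changes the conditional laws of both $Y$ and $A$. We compare the two changes.

**Definition 1.** Let $\alpha\in(0,1]$. A representation $R$ is *$\alpha$-sufficient* if every additional feature $S$ satisfies
$$\alpha\,\mathbb D[P_{Y|R,S},P_{Y|R}]\le(1-\alpha)\,\mathbb D[P_{A|R,S},P_{A|R}]\quad\text{almost surely}.\tag{1}$$
The violation of this property is
$$\Gamma_\alpha(R)=\sup_S\mathbb E\big(\alpha\,\mathbb D[P_{Y|R,S},P_{Y|R}]-(1-\alpha)\,\mathbb D[P_{A|R,S},P_{A|R}]\big)_+ .$$

For $\alpha=1$ this is sufficiency. For every $\alpha$, it implies that a feature which says nothing further about $A$ says nothing further about $Y$.

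Definition 1 compares $R$ with its own refinements. To compare it with an arbitrary representation $T$, we follow Blackwell (1953) and Le Cam (1964). Consider losses $\ell(j,y)\in[0,1]$ that have finitely many actions $j$ and are 1-Lipschitz in $y$. Define
$$\mathrm{Risk}_\ell(R)=\inf_f\mathbb E\,\ell(f(R),Y),\qquad \mathrm{Reg}(R,T)=\sup_\ell\{\mathrm{Risk}_\ell(R)-\mathrm{Risk}_\ell(T)\},$$
$$\mathrm{def}(T,R)=\inf\{d_{TV}(P_{T',Y},P_{R,Y}):T'\text{ is a post-processing of }T\}.$$
Thus $\mathrm{def}(T,R)=0$ implies that $T$ is at least as useful as $R$ for every such task. A fair representation $T^*$ is a *best fair representation* if $\mathrm{def}(T^*,T)=0$ for all fair $T$.

## 3 Nonparametric Estimation of Representation

### 3.1 Population objective function

Let $\mathbb V$ be the squared distance covariance of Székely et al. (2007). The objective of Zhou et al. (2025) is
$$\mathcal L(R)=\mathcal L_\alpha(R)+\lambda\,\mathbb D[R,\gamma_d],\qquad \mathcal L_\alpha(R)=-\alpha\mathbb V[R,Y]+(1-\alpha)\mathbb V[R,A].\tag{2}$$
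For an integrable representation $R\in\mathbb R^d$, define the local excess risk
$$\mathcal E_{\alpha,t}(R)=\sup\{\mathcal L_\alpha(R)-\mathcal L_\alpha(R'):P_{R'}=P_R,\ |R'-R|\le t\text{ a.s.}\},$$
where $R'$ ranges over additional features. A Gaussian $R$ is a *local minimizer* if $\mathcal E_{\alpha,t}(R)=0$ for some $t>0$. It is a *global minimizer* if it minimizes $\mathcal L_\alpha$ over all Gaussian representations in $\mathbb R^d$.

We call $\theta=\theta(X)=(P_{Y|X},P_{A|X})$ the *type* of $X$. The distance $\rho$ between two types is the sum of the Wasserstein-1 distances between their components.

**Assumption 1.** $Y$ and $A$ are bounded. For some integer $s\ge1$, the type lies almost surely in a closed set $\Theta$ that can be covered by $C_0\delta^{-s}$ sets of diameter at most $\delta$, for every $\delta\in(0,1]$.

Binary $Y$ and $A$ satisfy this with $s=2$. So do scalar models $Y=f(X)+\epsilon_Y$ and $A=g(X)+\epsilon_A$ with bounded noise independent of $X$, for any bounded measurable $f,g$ and any $p$. The assumption also holds when $Y,A$ are bounded and the type is a Lipschitz function of a bounded $s$-dimensional index.

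**Theorem 1.** *Suppose Assumption 1 holds, $d\ge2s+1$ and $\alpha\in(0,1]$.*

*(a) A global minimizer exists, and every local minimizer is $\alpha$-sufficient.*

*(b) For every local minimizer $R$, the variables $Y$ and $X$ are conditionally independent given $(R,P_{A|X})$. If $A$ is a function of $X$, they are conditionally independent given $(R,A)$.*

*(c) A representation that is both fair and sufficient exists if and only if $P_{Y|X}$ is independent of $A$. In that case, for $\alpha<1$, every global minimizer is fair and sufficient.*

Part (b) makes the Venn diagram precise: whatever FSRL loses about the response can be restored from the sensitive information alone. Part (a) states what $\alpha$ controls. The proof is in Section A.2.

### 3.2 Two-point case

Let $X$ take two values $x_0,x_1$ with probabilities $p_0,p_1>0$. Let $D_Y$ and $D_A$ be the energy distances between the two conditional laws of $Y$ and of $A$. Formula (A.1) below gives
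$$\mathcal L_\alpha(R)=-p_0^2p_1^2\{\alpha D_Y-(1-\alpha)D_A\}\,\mathbb D[P_{R|x_0},P_{R|x_1}].$$
If $\alpha D_Y\le(1-\alpha)D_A$, independent noise is a global minimizer, and $X$ is discarded entirely. Hence the rate $(1-\alpha)/\alpha$ in (1) cannot be lowered. If $\alpha D_Y>(1-\alpha)D_A$ and $d\ge3$, Theorem 1 shows that every local minimizer determines $X$.

### 3.3 Empirical objective function

To each of $n$ independent observations $(X_i,Y_i,A_i)$, attach an independent uniform variable $U_i\in[0,1)$ and an independent copy of $\gamma_d$. Let $\mathcal L_n$ be the usual unbiased $U$-statistic estimator of (2), which has order four (Huo and Székely, 2016).

Consider ReLU networks with input $(x,u)$, two hidden layers of width $\mathcal W$, and output clipped to $[-\mathcal B,\mathcal B]^d$. The estimator $\hat R$ minimizes $\mathcal L_n$ over this class to within $1/n$. We also consider
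$$\tilde R=\hat R+\sigma\gamma_d$$
with fresh noise. Gitiaux and Rangwala (2021) used such smoothing to obtain fairness guarantees. Here we must also show that it preserves the useful information.

## 4 Convergence Analysis

We first give a calibration inequality. It applies to the output of any training procedure.

**Theorem 2 (Calibration).** *Suppose Assumption 1 holds. Let $\alpha,t\in(0,1]$, let $R\in\mathbb R^d$ be an integrable representation, and put $\varepsilon=\mathcal E_{\alpha,t}(R)+\mathbb D[R,\gamma_d]$.*

*(a) If $d\ge2s+1$ and $X'$ is a conditionally independent copy of $X$ given $R$, then*
$$\mathbb E\big(\alpha\,\mathbb D[P_{Y|X},P_{Y|X'}]-(1-\alpha)\,\mathbb D[P_{A|X},P_{A|X'}]\big)_+\le C\varepsilon^\kappa/t.$$

*(b) If $A$ takes $M\ge2$ values and $d>(M+1)s$, then $\Gamma_\alpha(R)\le C\varepsilon^\kappa/t$.*

*The exponent $\kappa>0$ depends only on $d$, $s$ and, in (b), $M$. The constant $C$ depends in addition only on the constants in Assumption 1.*

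For the estimator we add two assumptions. Neither concerns the unknown minimizer.

**Assumption 2.** $X\in[0,1]^p$, and $\rho(\theta(x),\theta(x'))\le C_1|x-x'|^\beta$ on a set of full probability, for some $\beta\in(0,1]$.

**Assumption 3.** $\mathcal W=\lceil n^{1/4}\rceil$, $\mathcal B=\log n$ and $\lambda=n^{\beta/(27(p+d))}$.

**Theorem 3 (Non-asymptotic guarantees).** *Suppose Assumptions 1–3 hold, $A$ takes $M\ge2$ values and $d\ge2M(s+1)$. There are $C,c>0$, independent of $n$ and $\alpha$, such that each of the following holds with probability at least $1-Cn^{-c}$ over the training sample.*

*(a) For any given $\alpha\in(0,1]$, we have $\Gamma_\alpha(\hat R)\le Cn^{-c}$.*

*(b) Take $\alpha=\lambda^{-1/2}$ and $\sigma=\alpha^{1/(2d+2)}$. Then $\Delta DP(\tilde R)\le Cn^{-c}$, and simultaneously for all fair representations $T$,*
$$\mathrm{Reg}(\tilde R,T)\le C\{\mathrm{def}(T,\tilde R)^c+n^{-c}\}.\tag{3}$$

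*(c) With the tuning in (b), if a best fair representation exists, then $\mathrm{Reg}(\tilde R,T)\le Cn^{-c}$ for all fair $T$.*

By (3), a fair representation that can reproduce $\tilde R$ in the sense of Section 2.3 cannot be appreciably better on any of the tasks considered there. A decision rule satisfying demographic parity is itself a fair representation. Part (c) therefore compares one learned representation with the best fair rule for each task separately.

A best fair representation exists when $P_{Y|X}$ is independent of $A$. It also exists when $Y$ is binary and $A$ is a function of $X$. In that case Strack and Yang (2024) show that the law of the posterior mean under any fair signal is a mean-preserving contraction of its law under the quantile signal, and Blackwell's theorem applies.

If $Y$ takes $K$ values, the dimension conditions in Theorems 2(b) and 3 may be replaced by $d\ge K+M-1$. The proofs, including this variant, are in Sections A.3 and A.4.

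## 5 Examples

**Example 1 (Independence of $Y$ and $A$ is not enough).** Let $Y$ and $A$ be independent uniform bits, and let $X=(A,AY)$. Then $P(Y=1|X)=1/2$ exactly when $A=0$, so every sufficient representation reveals $A$. The condition in Theorem 1(c) cannot be replaced by the independence of $Y$ and $A$ considered by Zhou et al. (2025).

**Example 2 (A dimension condition is needed).** Let $X_1$ be uniform on $[-1,1]$ and $X_2$ an independent random sign. Put $Z=X_2\mathbf 1\{|X_1|\le1/2\}$. Let $Y$ have three one-hot classes, whose centered probability vector is a small multiple of $(X_1,Z/5)$ in orthonormal coordinates. Take $A$ constant and $d=s=\alpha=1$. Then $\mathbb V[R,Y]$ is proportional to $\int(x_t^2+y_t^2/25)\,dt$, where
$$x_t=|\mathbb E X_1\mathbf 1\{R>t\}|,\qquad y_t=|\mathbb E Z\mathbf 1\{R>t\}|.$$

Fix $t$. Choose $z$ with $P(X_1>z)=P(R>t)$, and put $a=(1-z^2)/4$. After reflecting $X_1$ if necessary,
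$$a-x_t=\mathbb E\big[|X_1-z|\,|\mathbf 1\{R>t\}-\mathbf 1\{X_1>z\}|\big].$$
The two indicators differ on a subset of $\{|X_1|\le1/2\}$ of probability at least $y_t$. If $|z|\le3/4$, then $a\ge7/64$ and $a-x_t\ge y_t^2/2$. Otherwise $a-x_t\ge y_t/4$, and $y_t\le\min\{P(R>t),P(R\le t)\}\le2a$.

In both cases $a^2-x_t^2\ge y_t^2/20$, so the integrand is at most $a^2-y_t^2/100$. The increasing Gaussian transform of $X_1$ attains $a^2$ for every $t$. Thus every global minimizer has $\mathbb E[Z|R]=0$ and is not sufficient. Sufficient Gaussian representations do exist, since $X$ can be encoded measurably and injectively, but they do not maximize distance covariance.

## 6 Conclusion

Under Assumption 1 and $d\ge2s+1$, the weight in FSRL acts as an exchange rate between prediction and disclosure at almost every value of a locally optimal representation. For finite-valued attributes and the larger dimensions of Section 4, the objective also controls downstream performance in finite samples.

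Several limitations remain. We have not shown that the dimension conditions are optimal, and the exponents produced by the proofs are small. Local minimality refers to perturbations of the representation rather than of network weights. Theorem 3 concerns an approximate global empirical minimizer with a noise input and growing $\lambda$, so it does not cover the small fixed $\lambda$ used in the experiments of Zhou et al. (2025).

# Appendix

## A Technical Results

Positive constants $c$ and $C$ may change from line to line.

### A.1 Preliminaries

We use the Hilbert space form of distance covariance (Székely et al., 2007; Lyons, 2013). On $\mathbb R^k$, let $\phi(r)$ be the function $\omega\mapsto e^{i\omega\cdot r}-1$ in $\mathcal H_k=L^2(c_k^{-1}|\omega|^{-k-1}d\omega)$, where $c_k=\pi^{(k+1)/2}/\Gamma((k+1)/2)$. We regard $\mathcal H_k$ as a real Hilbert space. Then
$$\langle\phi(r),\phi(r')\rangle=|r|+|r'|-|r-r'|,\qquad \mathbb D[P,Q]=\Big\|\int\phi\,d(P-Q)\Big\|^2.$$

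For a type $\theta=(P,Q)$, put
$$\zeta(\theta)=(\eta,\xi)=\Big(\int\phi\,d(P-P_Y),\int\phi\,d(Q-P_A)\Big)\in\mathcal K=\mathcal H_q\oplus\mathcal H_m.$$
This map is bounded, affine and injective, and $\|\zeta(\theta)-\zeta(\theta')\|^2\le2\rho(\theta,\theta')$. The random element $\zeta=\zeta(\theta(X))$ is centered. Define
$$B(\zeta,\zeta')=\alpha\langle\eta,\eta'\rangle-(1-\alpha)\langle\xi,\xi'\rangle,\qquad B(\zeta)=B(\zeta,\zeta).$$
Extend $B$ to $\mathcal H_d\otimes\mathcal K$ using the inner product on the first factor. Then $|B(u,v)|\le\|u\|\|v\|$, and
$$-\mathcal L_\alpha(R)=B(\Xi_R),\qquad \Xi_R=\mathbb E[\phi(R)\otimes\zeta].\tag{A.1}$$

We have $|\langle\phi(r)-\phi(r'),\phi(r'')\rangle|\le2|r-r'|$. The Lipschitz dual form of the Wasserstein distance gives $|B(\zeta(\theta)-\zeta(\theta'),\zeta(\theta''))|\le2\rho(\theta,\theta')$. Hence, for every integrable representation $R$,
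$$\big|B\big((\phi(r)-\phi(r'))\otimes(\zeta(\theta)-\zeta(\theta')),\,\Xi_R\big)\big|\le4|r-r'|\,\rho(\theta,\theta').\tag{A.2}$$
By the triangle inequality, $\mathbb V[R,Y]$, $\mathbb V[R,A]$ and $\mathbb D[R,\gamma_d]$ each change by at most $C\,\mathbb E|R-R'|$ when $R$ is replaced by $R'$.

Finally, a real Schwartz function $h(r)=\int e^{i\omega\cdot r}\check h(\omega)\,d\omega$ on $\mathbb R^k$ satisfies $h(r)-h(0)=\langle\tilde h,\phi(r)\rangle$ for some $\tilde h$ with $\|\tilde h\|^2=c_k\int|\omega|^{k+1}|\check h|^2$. This norm is invariant under translation and is multiplied by $\ell^{-1/2}$ under dilation by $\ell$. Using bump functions, we obtain for all $a\in\mathbb R^d$ and $\ell>0$
$$\begin{aligned}P(|R-a|\le\ell)&\le C\ell^d+C\sqrt{\mathbb D[R,\gamma_d]/\ell},\\ P(|R|>2\ell)&\le P(|\gamma_d|>\ell)+C\sqrt{\mathbb D[R,\gamma_d]/\ell}.\end{aligned}\tag{A.3}$$

### A.2 Proof of Theorem 1

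The couplings of the laws of $\gamma_d$ and $\theta$ form a weakly compact set, on which (A.1) is continuous. Each coupling is realized by a representation. Thus a global minimizer exists.

Let $R$ be Gaussian with $\mathcal E_{\alpha,t_0}(R)=0$. Write $f_\gamma$ for its density and $m(r)=\mathbb E[\zeta|R=r]$. Define
$$c(r,\theta)=B(\phi(r)\otimes\zeta(\theta),\Xi_R).$$
Up to a function of $\theta$, this equals $-\int|r-r'|\,B(\zeta(\theta),m(r'))f_\gamma(r')\,dr'$. The Hessian of $|r|$ is $O(1/|r|)$ and $d\ge3$. Therefore $c$ is twice continuously differentiable in $r$, with uniformly bounded Hessian.

Fix an open ball $O$ of diameter $t_0$, and let $\pi$ be the law of $(R,\theta)$ restricted to $O\times\Theta$. Any measure $\pi'$ with the same marginals can be realized by redrawing $R$ within $O$. Local minimality gives
$$2\int c\,d(\pi'-\pi)+B(N)\le0,\qquad N=\int\phi\otimes\zeta\,d(\pi'-\pi).$$
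Applying this to $\pi+\tau(\pi'-\pi)$ and letting $\tau\downarrow0$ shows that $\pi$ maximizes $\int c\,d\pi'$.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\psi$ on $\Theta$ such that, with $u(r)=\max_\theta\{c(r,\theta)-\psi(\theta)\}$, the nonnegative function
$$\Delta(r,\theta)=u(r)+\psi(\theta)-c(r,\theta)$$
vanishes $\pi$-almost everywhere. Consequently
$$B(N)\le2\int\Delta\,d\pi'.\tag{A.4}$$
The function $u$ is semiconvex, so by Alexandrov's theorem it has a second-order expansion almost everywhere. For $\pi$-almost every $(r,\theta)$, there is thus a positive semidefinite matrix $H(r,\theta)$ with
$$\Delta(r+h,\theta)=\tfrac12h^TH(r,\theta)h+o(|h|^2).$$

**Lemma A.1.** *The rank of $H(r,\theta)$ is at most $s$ for $\pi$-almost every $(r,\theta)$.*

*Proof.* Let $V$ be a coordinate subspace of dimension $s+1$ and $k$ a positive integer. Let $G_{V,k}$ consist of the $(r,\theta)\in O\times\Theta$ such that $\Delta(r,\theta)=0$ and $\Delta(r+h,\theta)\ge|h|^2/k$ for all $h\in V$ with $|h|\le1/k$. A positive semidefinite matrix of rank greater than $s$ is positive definite on some such $V$. It therefore suffices to show that each $G_{V,k}$ has a Lebesgue-null projection on $O$. This projection is measurable, since $G_{V,k}$ is $\sigma$-compact.

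Take $(r,\theta),(r',\theta')\in G_{V,k}$ with $r'-r\in V$ and $|r'-r|\le1/k$. By (A.2),
$$|r-r'|^2/k\le\Delta(r',\theta)+\Delta(r,\theta')\le4|r-r'|\,\rho(\theta,\theta').$$
Thus each slice of the projection parallel to $V$ is a countable union of Lipschitz images of subsets of $\Theta$. Since $\Theta$ has zero $(s+1)$-dimensional Hausdorff measure, these slices are null. Fubini's theorem completes the proof. ∎

Let $\theta_1,\theta_2$ be conditionally independent copies of $\theta$ given $R$. Let $\Pi$ be the law of $(R,\theta_1,\theta_2)$ restricted to $\{R\in O\}$. Write $\zeta_i=\zeta(\theta_i)$ and $H_i=H(R,\theta_i)$. For a bounded measurable field $w(r,\theta_1,\theta_2)\in\mathbb R^d$, set
$$J_w(r)=\mathbf 1_O(r)f_\gamma(r)\,\mathbb E[w\otimes(\zeta_1-\zeta_2)\mid R=r]\in\mathbb R^d\otimes\mathcal K.$$
For $J\in L^1\cap L^2$, let $W(J)\in\mathcal H_d\otimes\mathcal K$ be the function $\omega\mapsto i\omega\cdot\hat J(\omega)$, where $\hat J(\omega)=\int e^{i\omega\cdot r}J(r)\,dr$. Splitting the integral at $|\omega|=1$ and using Plancherel's theorem gives
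$$\|W(J)\|^2\le C\int\|\hat J(\omega)\|^2|\omega|^{1-d}d\omega\le C(\|J\|_1^2+\|J\|_2^2).\tag{A.5}$$

**Lemma A.2.** *If $w$ is bounded and $H_1w=H_2w=0$ holds $\Pi$-almost everywhere, then $B(W(J_w))\le0$.*

*Proof.* Let $E_k$ be the set on which $\Delta(r+h,\theta_i)\le k|h|^2$ for $i=1,2$ and all $|h|\le1$. These sets increase to a set of full $\Pi$-measure. We first show that every simple field $v=\sum_ja_j\mathbf 1_{G_j}$, with finitely many disjoint sets $G_j\subset E_k$, satisfies
$$B(W(J_v))\le2\int v^T(H_1+H_2)v\,d\Pi.\tag{A.6}$$

Let $f_j$ be the density of the first marginal of $\Pi|_{G_j}$, and let $g_j(r)=\min\{f_j(r),f_j(r+ta_j)\}$. Regard $\pi$ as the average of the $(r,\theta_1)$ and $(r,\theta_2)$ marginals of $\Pi$. On $G_j$, make two changes:

- Move the fraction $g_j(r)/f_j(r)$ of the first marginal from $(r,\theta_1)$ to $(r+ta_j,\theta_1)$.
- Move the fraction $g_j(r-ta_j)/f_j(r)$ of the second from $(r,\theta_2)$ to $(r-ta_j,\theta_2)$.

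The effects on the law of $r$ cancel. The resulting measure $\pi_t$ therefore has the marginals of $\pi$. By dominated convergence,
$$\int\Delta\,d\pi_t\le\frac{t^2}4\int v^T(H_1+H_2)v\,d\Pi+o(t^2).$$

Let $F_{ij}^t(r)$ be the integral of $\zeta_i$ over the moved part of $\Pi|_{G_j}$, taken as a density in $r$. The change in $\Xi_R$ is
$$N_t(\omega)=\frac12\sum_j\big\{(e^{it\omega\cdot a_j}-1)\hat F_{1j}^t(\omega)+(e^{-it\omega\cdot a_j}-1)\hat F_{2j}^t(\omega)\big\}.$$
Translations are continuous in $L^1$ and $L^2$. Hence $F_{ij}^t\to f_\gamma\,\mathbb E[\mathbf 1_{G_j}\zeta_i|R=\cdot\,]$ in both norms. By (A.5) and $|e^{ix}-1|\le|x|$, we get $N_t/t\to W(J_v)/2$. Now (A.4) yields (A.6).

Approximate $w\mathbf 1_{E_k}$ uniformly by simple fields supported in $E_k$. The matrices $H_i$ are bounded there, so the right side of (A.6) tends to zero. Finally, let $k\to\infty$ and use (A.5). ∎

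**Lemma A.3.** *For $w$ as in Lemma A.2 and almost every $r$, we have $B(\omega\cdot J_w(r))\le0$ for all $\omega\in\mathbb R^d$.*

*Proof.* Let $r_0$ be a Lebesgue point of the bounded function $J_w$, and let $\chi$ be real, smooth and compactly supported. Apply Lemma A.2 to $w\,\chi((r-r_0)/\tau)$. Translating or dilating $J$ multiplies $B(W(J))$ by a positive constant, so
$$B\big(W(\chi\,J_w(r_0+\tau\,\cdot))\big)\le0.$$
Letting $\tau\to0$ and using (A.5), we obtain
$$\int B(\omega\cdot J_w(r_0))\,|\hat\chi(\omega)|^2|\omega|^{-d-1}d\omega\le0.$$
By (A.5), this extends to real Schwartz functions $\chi$. Concentrating $\hat\chi$ near any pair $\pm\omega\ne0$ proves the claim. ∎

*Proof of Theorem 1.* Let $Q$ be the orthogonal projection onto $\ker H_1\cap\ker H_2$. By Lemma A.1 and $d\ge2s+1$, it is nonzero $\Pi$-almost everywhere. By Fubini's theorem, some fixed $\omega$ satisfies $Q\omega\ne0$ almost everywhere. For continuous $g$ on $\Theta$, apply Lemma A.3 to
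$$w=g(\theta_1)\frac{Q\omega}{|Q\omega|^2}\mathbf 1\{|Q\omega|\ge1/k\}$$
and let $k\to\infty$. This gives
$$B\big(\mathbb E[g(\theta)(\zeta-m(r))\mid R=r]\big)\le0\tag{A.7}$$
for almost every $r\in O$. Using countably many balls and a countable dense set of functions $g$, we obtain (A.7) for all continuous $g$ at almost every $r\in\mathbb R^d$.

The vectors in (A.7) form a linear space. On its closure $\mathcal S_r$, the form $B$ is nonpositive. Taking $g$ concentrated near a point in the support of the conditional law of $\theta$ shows that $\zeta-m(R)\in\mathcal S_R$ almost surely. Hence, for every additional feature $S$,
$$\mathbb E[\zeta|R,S]-m(R)\in\mathcal S_R.$$
The value of $B$ at this vector is the left side of (1) minus the right side. This proves (a).

Since $\alpha>0$, a vector $(\eta,0)$ can lie in $\mathcal S_r$ only if $\eta=0$. Two conditionally independent copies of $\zeta$ given $(R,\xi)$ therefore coincide. So $P_{Y|X}$ is a function of $(R,P_{A|X})$, which proves (b).

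For (c), if $R$ is fair and sufficient, then $P_{Y|X}=P_{Y|R}$ is independent of $A$. Conversely, suppose $P_{Y|X}$ is independent of $A$. It is then itself fair and sufficient. Redrawing any Gaussian $R$ from its conditional law given $P_{Y|X}$ preserves the law of $(R,Y)$ and makes $R$ fair. For $\alpha<1$, every global minimizer must therefore be fair and maximize $\mathbb V[R,Y]$ over Gaussian representations. Part (a), with weight one, shows that it is sufficient. ∎

### A.3 Proof of Theorem 2

Fix $L\ge2$. Given $R$, draw conditionally independent copies $\theta_1,\dots,\theta_L$ of $\theta$, and define
$$b=\max\Big\{B(v):v=\frac1L\sum_{i=1}^Lg_i\zeta_i,\ \sum_ig_i=0,\ |g_i|\le1\Big\}\ge0.$$
In the next lemma, the predictor may take values in any standard Borel space.

**Lemma A.4.** *Let $Y$ and $A$ be bounded. Suppose that, for all $\delta\le1$, the averages of $L$ possible types can be covered by $C_0\delta^{-D}$ sets of diameter at most $\delta$, where $D<d$. With $t$ and $\varepsilon$ as in Theorem 2,*
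$$\mathbb Eb\le C\varepsilon^\kappa/t.$$
*Here $\kappa>0$ depends only on $(d,D,L)$. The constant $C$ depends in addition only on $C_0$ and the bounds on $Y$ and $A$.*

*Proof.* Put $\bar b=\mathbb Eb$. Since $b$ is bounded, we may assume $\bar b>0$ and $\varepsilon\le1$. Call a quantity *polynomially large* if it is at least $c(t\bar b)^k$, where $k$ depends only on $(d,D,L)$. We must show that $\varepsilon$ is polynomially large.

*Step 1: localization.* Choose maximizing $(g_i)$ and $v$ measurably. Let $\tau=c_0\bar b$, with $c_0$ small. Partition the types at scale $c\tau^2$ and the coefficients at scale $c\tau$. This covers the range of $v$ by $C\tau^{-(2D+1)L}$ sets of diameter at most $\tau$.

Since $P(b\ge\bar b/2)\ge c\bar b$, there are a vector $v_0$ with $B(v_0)\ge\bar b/2$ and an event of polynomially large probability on which $\|v-v_0\|\le\tau$. By (A.3), $P(|R|>2\ell)\le C\ell^{-1/2}$ for $\ell\ge1$. We can therefore restrict further to an event $G$ on which $R$ lies in one ball of diameter $t$, with $p_G=P(G)$ polynomially large.

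For $\delta\le1$ to be chosen, split $G$ into at most $C_0\delta^{-D}$ classes, on each of which $\bar\theta=L^{-1}\sum_i\theta_i$ varies by at most $\delta$. On $G$, let primes denote a conditionally independent copy of $(R,\theta_1,\dots,\theta_L)$ given its class. Put
$$\Psi=\phi(R)-\phi(R'),\qquad\mu=\mathbb E[\mathbf 1_G|R-R'|],\qquad\Lambda=\sup_{\|h\|\le1}\mathbb E[\mathbf 1_G|\langle h,\Psi\rangle|].$$
Using smoothly truncated coordinate functions for $h$, as in Section A.1, gives $\Lambda\ge c\mu$. Choose $h$ attaining at least $\Lambda/2$, and set $\varsigma=\operatorname{sign}\langle h,\Psi\rangle$. This sign reverses when the two copies are exchanged.

*Step 2: two competitors.* We assign the value $R$ to a randomly selected individual. Off $G$, select one of the $L$ unprimed individuals uniformly. On $G$, select unprimed individual $i$ with probability $(1\pm\varsigma g_i)/(2L)$, and primed individual $i$ with probability $(1\pm\varsigma g_i')/(2L)$.

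By exchange symmetry, the selected individual's old representation and type have the law of $(R,\theta)$. The new value has the law of $R$ and lies within $t$ of the old one. Each choice of sign therefore gives a competitor in the definition of $\mathcal E_{\alpha,t}(R)$. The corresponding tensors are $\Xi_R+N\pm W$, where
$$N=-\tfrac14\mathbb E[\mathbf 1_G\Psi\otimes(\zeta(\bar\theta)-\zeta(\bar\theta'))],\qquad W=\tfrac12\mathbb E[\mathbf 1_G\varsigma\,\Psi\otimes v].$$
Averaging the two objective values gives
$$B(\Xi_R+N)+B(W)\le B(\Xi_R)+\varepsilon.$$
The tensor $\Xi_R+N$ also comes from a representation, namely the construction with $\varsigma=0$. By (A.2), both $|B(N,\Xi_R)|$ and $|B(N,\Xi_R+N)|$ are at most $\delta\mu$. Thus
$$B(W)\le\varepsilon+2\delta\mu.\tag{A.8}$$

*Step 3: the gain.* We use the little Grothendieck inequality (Pisier, 2012, Section 5). It states that a bounded linear map $F$ from real $L^\infty$ to a Hilbert space satisfies
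$$\sum_k\|Ff_k\|^2\le\frac\pi2\|F\|^2\Big\|\sum_kf_k^2\Big\|_\infty.$$
The map $Ff=\mathbb E[f\mathbf 1_G\Psi]$ has norm $\Lambda$. Apply the inequality to the coordinates of $\mathbf 1_G\varsigma(v-v_0)$ to obtain
$$\|2W-(F\varsigma)\otimes v_0\|\le2\tau\Lambda.$$
Since $\Lambda/2\le\|F\varsigma\|\le\Lambda$, it follows that $4B(W)\ge(\bar b/8-C\tau)\Lambda^2$. For small $c_0$, (A.8) gives
$$c_1\bar b\mu^2\le\varepsilon+2\delta\mu.\tag{A.9}$$

*Step 4: choice of scale.* Let $\ell=c_2(p_G\delta^D)^{1/d}$ with $c_2$ small, and choose $\delta$ so that $8\delta=c_1\bar b\,p_G\ell$. Equivalently,
$$\delta^{1-D/d}=c_1c_2\bar b\,p_G^{1+1/d}/8.$$
Because $D<d$, both $\delta$ and $\ell$ are polynomially large, and $\delta\le1$ for small $c_2$.

For each class, let $a_j$ minimize the conditional mean of $|R-a_j|$. Then $\mu\ge\mathbb E[\mathbf 1_G\min_j|R-a_j|]$. By (A.3),
$$P\big(\min_j|R-a_j|\le\ell\big)\le p_G/4+C\delta^{-D}\sqrt{\varepsilon/\ell}.$$
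If the last term exceeds $p_G/4$, then $\varepsilon$ is polynomially large. Otherwise $\mu\ge p_G\ell/2$, so $2\delta\le c_1\bar b\mu/2$. Then (A.9) gives $\varepsilon\ge c_1\bar b\,p_G^2\ell^2/8$, which is again polynomially large. ∎

**Lemma A.5.** *If $A$ takes $M$ values and $L=M+1$, then $\Gamma_\alpha(R)\le C(\mathbb Eb)^{1/M}$.*

*Proof.* Work conditionally on $R$. Let $\Sigma$ be the conditional covariance operator of $\zeta$, and identify $B$ with its self-adjoint operator. Since $\xi$ lies in a space of dimension at most $M-1$, the trace-class operator $F=-\Sigma^{1/2}B\Sigma^{1/2}$ has at most $M-1$ positive eigenvalues. Write its negative eigenvalues as $-\nu_1,-\nu_2,\dots$. Let $e_l$ be the elementary symmetric function of degree $l$ of all its eigenvalues.

For $1\le l\le M$, we have
$$\mathbb E\Big[\det\big(-B(\zeta_i-\zeta_L,\zeta_j-\zeta_L)\big)_{i,j\le l}\,\Big|\,R\Big]=(l+1)!\,e_l.\tag{A.10}$$
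To see this, center the $\zeta_i$ and expand $\bigwedge_{i\le l}(\zeta_i-\zeta_L)$ into $l+1$ terms, each omitting one variable. Cross terms have mean zero. Each diagonal term has mean $l!\,e_l$, by expanding the determinant over permutations and applying Newton's identities to the traces of powers of $F$.

The matrix in (A.10) has bounded entries, and its least eigenvalue is at least $-Cb$. Its determinant is therefore at least $-Cb$. Thus $e_l\ge-C\,\mathbb E[b|R]$.

Write $\prod_i(1-\nu_iz)^{-1}=\sum_jh_jz^j$. Then $0\le h_j\le C$ for $j\le M$, and $h_M\ge(\sum_i\nu_i)^M/M!$. The product $(\sum_le_lz^l)(\sum_jh_jz^j)$ involves only the positive eigenvalues, so it is a polynomial of degree at most $M-1$. Its coefficient of $z^M$ vanishes. Hence
$$\frac1{M!}\Big(\sum_i\nu_i\Big)^M\le h_M=-\sum_{l=1}^Me_lh_{M-l}\le C\,\mathbb E[b|R].$$

For an additional feature $S$, put $v=\mathbb E[\zeta|R,S]-\mathbb E[\zeta|R]$. The operator $\Sigma'=\mathbb E[v\otimes v\,\mathbf 1\{B(v)>0\}|R]$ satisfies $0\preceq\Sigma'\preceq\Sigma$. So $\Sigma'=\Sigma^{1/2}Q\Sigma^{1/2}$ for some $0\preceq Q\preceq I$, and
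$$\mathbb E[B(v)_+|R]=\operatorname{tr}(B\Sigma')=-\operatorname{tr}(FQ)\le\sum_i\nu_i.$$
Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 2.* The metric $\rho$ is induced by a norm, so averages of $L$ types have covering exponent at most $Ls$. For $L=2$ we have $b=B(\zeta_1-\zeta_2)_+/4$, and Lemma A.4 gives (a). For $L=M+1$, Lemmas A.4 and A.5 give (b). If $Y$ takes $K$ values, all averages lie in an affine space of dimension $K+M-2$, which may be used for $D$. ∎

### A.4 Proof of Theorem 3

We may assume that $n$ is large. Let $\mathcal L^*$ be the infimum of $\mathcal L$ over all representations with values in $[-\mathcal B,\mathcal B]^d$.

#### A.4.1 The approximation error

Take any such representation and an integer $k\ge2$. Rounding its values to a grid of $k^d$ points changes $\mathcal L$ by at most $C\lambda\mathcal B/k$.

Next, cover $[0,1]^p$ by $k^p$ disjoint half-open cubes of side $2/k$, and average the conditional law of $R$ given $X$ over each cube. The law of $R$ is unchanged. By Assumption 2, $\Xi_R$ changes by at most $C\sqrt{\mathcal B}\,k^{-\beta/2}$. Hence $\mathcal L$ changes by at most $C\mathcal Bk^{-\beta/2}$.

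The resulting representation is a function of $(X,U)$ that is constant on at most $k^{p+d}$ half-open boxes. The indicator of $\prod_l[a_l,b_l)$ is the pointwise limit, as $j\to\infty$, of
$$\Big(1-\sum_l\big[(j(a_l-z_l))_++(1+j(z_l-b_l))_+\big]\Big)_+.$$
The representation is thus an $L^1$ limit of networks in our class whenever $2(p+1)k^{p+d}\le\mathcal W$. With the largest such $k$, the approximation error is at most
$$C\lambda(\log n)\,n^{-\beta/(8(p+d))}\le C\lambda^{-2}.$$

#### A.4.2 The statistical error

The $U$-statistic $\mathcal L_n(R)-\mathcal L_n(0)$ has a kernel that is bounded by $C\lambda\mathcal B$ and is $C\lambda$-Lipschitz in the four values of $R$. Hoeffding's (1963) representation writes it as an average of means of $\lfloor n/4\rfloor$ independent blocks. By Jensen's inequality, it suffices to bound the expected uniform deviation of one such mean.

Each output coordinate has pseudo-dimension $O(\mathcal W^2\log\mathcal W)$ (Bartlett et al., 2019). The logarithm of the empirical sup-norm covering number at scale $1/n$ is therefore $O(\mathcal W^2\log^2n)$ (Anthony and Bartlett, 1999, Theorem 12.2). Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected deviation by
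$$C\lambda\mathcal B\mathcal W\log n/\sqrt n\le C\lambda^{-2}.$$

Combining the two errors and using Markov's inequality, with probability at least $1-C/\lambda$ we have
$$\mathcal L(\hat R)\le\mathcal L^*+1/\lambda.\tag{A.11}$$
We work on this event from now on.

#### A.4.3 Sufficiency and fairness

Competitors with the law of $\hat R$ lie in the same cube and have the same Gaussian penalty. Thus $\mathcal E_{\alpha,1}(\hat R)\le1/\lambda$. Compare $\hat R$ with clipped Gaussian noise in (A.11), and use $\mathbb V[\hat R,Y]\le C\mathcal B$. This gives
$$(1-\alpha)\mathbb V[\hat R,A]+\lambda\,\mathbb D[\hat R,\gamma_d]\le C(\alpha\log n+1/\lambda).\tag{A.12}$$
Theorem 2(b) now proves (a).

Take $\alpha$ and $\sigma$ as in (b). The vectors $\phi(a)$, for the possible values $a$ of $A$, are affinely independent. Therefore
$$\mathbb D[P_{\hat R|A=a},P_{\hat R}]\le C\,\mathbb V[\hat R,A]\le C\alpha\log n.$$
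Since $|\omega|^{d+1}e^{-\sigma^2|\omega|^2}\le C\sigma^{-d-1}$, Plancherel's theorem bounds the squared $L^2$ distance between the densities of $P_{\tilde R|A=a}$ and $P_{\tilde R}$ by $C\alpha^{1/2}\log n$. Both laws have mass at most $C/n$ outside $[-2\mathcal B,2\mathcal B]^d$. The Cauchy–Schwarz inequality gives
$$\Delta DP(\tilde R)\le C\alpha^{1/4}(\log n)^{(d+1)/2}+C/n\le Cn^{-c}.$$
By (A.3) and (A.12), we also have
$$\mathbb E|\tilde R|^2\le C+C\mathcal B^2\sqrt{\mathbb D[\hat R,\gamma_d]}\le C,\qquad\mathbb D[\tilde R,\gamma_d]\le C\sigma.\tag{A.13}$$

#### A.4.4 Comparison with fair representations

Let $T$ be fair. Almost every conditional law $\nu$ of $X$ given $T$ is carried by $\{x:\theta(x)\in\Theta\}$ and satisfies
$$\int P(A=a|X=x)\,\nu(dx)=P(A=a)\quad\text{for all }a.$$
These amount to $M-1$ moment equations. A probability measure satisfying $M-1$ moment equations is a mixture of measures that satisfy the same equations and have at most $M$ atoms (Winkler, 1988, Theorems 2.1 and 3.1).

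Choose the mixing measure measurably in $T$, outside a null set, by the Jankov–von Neumann theorem. Append the mixture component to $T$. The result is fair. This refinement cannot increase $\mathrm{def}(T,\tilde R)$ or decrease $\mathrm{Reg}(\tilde R,T)$. We may therefore assume that $P_{Y|T}$ is a mixture of at most $M$ response laws from $\Theta$.

Fix $\delta>\mathrm{def}(T,\tilde R)$, and choose a post-processing that achieves total variation distance at most $\delta$. Correcting its marginal by a maximal coupling gives a post-processing $R^\circ$ of $T$ with
$$P_{R^\circ}=P_{\tilde R},\qquad d_{TV}(P_{R^\circ,Y},P_{\tilde R,Y})\le2\delta.$$
Couple $R^\circ$ and $\tilde R$ maximally given $Y$. By (A.13), $|\mathbb V[R^\circ,Y]-\mathbb V[\tilde R,Y]|\le C\sqrt\delta$.

Let $R'$ be any post-processing of $T$ with the law of $\tilde R$. Pass it through the conditional law of $\hat R$ given $\tilde R$. This produces a fair representation $R''$ with the law of $\hat R$ and $\mathbb E|R'-R''|\le C\sigma$. By (A.11),
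$$\mathbb V[R'',Y]\le\mathbb V[\hat R,Y]+\frac1{\alpha\lambda}\le\mathbb V[\hat R,Y]+\sigma.$$
It follows that
$$\mathbb V[R',Y]\le\mathbb V[R^\circ,Y]+C(\sigma+\sqrt\delta).$$

Apply Lemma A.4 to $R^\circ$, with predictor $T$, a constant attribute, weight one, $t=1$ and $L=2$. Averages of two types are now mixtures of at most $2M$ response laws. Their covering exponent is at most $2Ms+2M-1<d$, with constants independent of $T$. For $K$ classes it is at most $K-1$. Using (A.13), we obtain
$$\mathbb E\,\mathbb D[P_{Y|T},P_{Y|R^\circ}]\le C(\sigma+\sqrt\delta)^\kappa.\tag{A.14}$$

For laws on a fixed bounded subset of $\mathbb R^q$, the Wasserstein distance satisfies $W_1\le C\,\mathbb D^{1/(q+1)}$ (see also Modeste and Dombry, 2024). Indeed, extend a centered Lipschitz test function with compact support, and convolve it with a Gaussian of scale $\tau$. The norm formula in Section A.1 gives $W_1\le C\tau+C\tau^{-(q-1)/2}\sqrt{\mathbb D}$, and we optimize over $\tau$.

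The function $P\mapsto\min_j\int\ell(j,y)\,P(dy)$ is 1-Lipschitz for $W_1$. Thus (A.14) and Jensen's inequality give
$$\mathrm{Reg}(\tilde R,T)\le2\delta+C(\sigma+\sqrt\delta)^{\kappa/(q+1)}.$$
Letting $\delta\downarrow\mathrm{def}(T,\tilde R)$ proves (3), and hence (b).

For (c), we show that $\tilde R$ is close to an exactly fair representation. Let $z(x)$ be the vector with coordinates $P(A=a|X=x)-P(A=a)$. Let $\Sigma_A^+$ be the pseudoinverse of $\Sigma_A=\mathbb E[z(X)z(X)^T]$. The vector measure
$$\nu(dr)=\mathbb E[z(X)\mathbf 1\{\tilde R\in dr\}]$$
takes values in the range of $\Sigma_A$. It has total mass zero, and its variation $|\nu|$ has mass at most $C\,\Delta DP(\tilde R)$. For a sufficiently large constant $C_2$,
$$\frac{P_{\tilde R|X=x}+C_2|\nu|-z(x)^T\Sigma_A^+\nu}{1+C_2|\nu|(\mathbb R^d)}$$
is a probability kernel. Its expectation against $z(X)$ vanishes, so it defines a fair representation. For every $x$, it is within $Cn^{-c}$ of $P_{\tilde R|X=x}$ in total variation.

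A best fair representation $T^*$ therefore satisfies $\mathrm{def}(T^*,\tilde R)\le Cn^{-c}$. Apply (3) to $T^*$, and note that $\mathrm{Risk}_\ell(T^*)\le\mathrm{Risk}_\ell(T)$ for every fair $T$. After decreasing $c$, this proves (c). ∎
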